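\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Copt}{C_{\mathrm{opt}}}

\title{Sensitivity of Atomic Splittable Equilibria: The Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the latencies be polynomials of degree at most $p$ with nonnegative coefficients, and multiply all demands by $1+\epsilon$. The total cost is known to grow by a factor between $1+\epsilon$ and $(1+\epsilon)^{p+1}$, both at the system optimum and at Wardrop equilibrium. We determine how far this extends when $n\ge2$ competing dispatchers route all the traffic. If $(n-1)(p-3)<4$, the lower bound is unchanged, and the best exponent in the upper bound is $1+\theta$, where
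\[
\theta=\frac{2p}{\,n+1-\sqrt{(n-1)(n+p)}\,}>p .
\]
The best exponent for the increase of the price of anarchy then lies between $\theta-p$ and $\theta$. If $(n-1)(p-3)=4$, the worst relative increase in cost is of order $\sqrt\epsilon$ for small $\epsilon$. If $(n-1)(p-3)>4$, the cost of the worst equilibrium can jump up or down.
\end{abstract}

\section{Introduction and Notation}

We study how the cost of a traffic equilibrium responds to uniform demand growth when the traffic belongs to a few large players. Each player, whom we call a \emph{dispatcher}, splits its demand among paths so as to minimize the total latency of its own vehicles. This is the atomic splittable routing game \citep{hm85,ors93}. A single dispatcher produces the system optimum, and Wardrop equilibria arise as limits when the dispatchers become small.

For polynomial latencies of degree at most $p$ with nonnegative coefficients, \citet{efo10} bounded the growth of the latency and of the price of anarchy (PoA) in single-commodity Wardrop equilibria. \citet{tk20} treated multi-commodity networks. They showed that scaling the demand by $1+\epsilon$ multiplies the average latency by a factor between $1$ and $(1+\epsilon)^p$, and they deduced that the PoA changes by a factor between $(1+\epsilon)^{-p}$ and $(1+\epsilon)^p$. Their latency bounds are tight, so the room for improving them lies in their scope. Notably, the bounds are \emph{identical} for the system optimum and for the Wardrop equilibrium. This suggests that they might hold at every intermediate level of coordination.

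We show that the upper bound fails at every intermediate level, and we find the exponent that replaces $p$. For $n$ dispatchers, define
\begin{equation}\label{eq:theta}
\Delta=4-(n-1)(p-3),\qquad
\theta=\frac{2p}{n+1-\sqrt{(n-1)(n+p)}}\quad(\text{when }\Delta>0).
\end{equation}
If $\Delta>0$, the average latency at equilibrium is multiplied by a factor between $1$ and $(1+\epsilon)^\theta$, and no smaller exponent is valid (Theorems \ref{thm:main} and \ref{thm:sharp}). The formula gives $\theta=p$ for $n=1$. It then increases with $n$, moving away from the Wardrop value; see Table \ref{tab:theta}. For quartic latencies, the usual choice in transportation, four dispatchers already raise the exponent from $4$ to about $79$. If $\Delta=0$, the lower bound survives, but the upper bound becomes $1+O(\sqrt\epsilon)$, and this order is attained (Theorems \ref{thm:critical} and \ref{thm:sharp}). If $\Delta<0$, both bounds fail, and more traffic can lower even the \emph{total} cost of the worst equilibrium (Theorem \ref{thm:jump}).

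\begin{table}[ht]\centering
\begin{tabular}{ccccccc}
\toprule
 & $n=1$ & $n=2$ & $n=3$ & $n=4$ & $n=5$ & large $n$\\
\midrule
$p=1$ & 1 & 1.58 & 1.71 & 1.77 & 1.82 & $\to2$\\
$p=2$ & 2 & 4 & 4.77 & 5.28 & 5.65 & $\to8$\\
$p=3$ & 3 & 7.85 & 11.20 & 14.37 & 17.49 & $\sim3n$\\
$p=4$ & 4 & 14.53 & 30.97 & 79.19 & none & none\\
\bottomrule
\end{tabular}
\caption{The sharp exponent $\theta$ for the growth of the average latency}
\label{tab:theta}
\end{table}

Later work on the PoA as a function of demand concerns Wardrop equilibria \citep{cds19,wm20}. For atomic splittable games, the PoA at a fixed demand was studied by \citet{ccs09} and \citet{rs15}. Their lower-bound examples, like ours, rely on players with very unequal shares of an edge. \citet{kw20} compute equilibria as functions of the demand for affine latencies, and \citet{tpfk24} vary the share of one coordinated fleet. We know of no earlier network-independent sensitivity exponent for this model.

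Equilibria need not be unique \citep{bfhh09}. \citet{abjs02} proved uniqueness for latencies $ax^p+b$ with $p<(3n-1)/(n-1)$ by a monotonicity argument, and \citet{h26} studies monotonicity and uniqueness in general. The condition $\Delta\ge0$ is a monotonicity condition of this kind. We use uniqueness only as a tool and claim no novelty for it.

The proofs in \citet{tk20} do not carry over. Their upper bound needs a potential function that is closely tied to the total cost. Their lower bound uses a theorem of \citet{dn84}, which here would control the dispatchers' marginal latencies and not the total cost. We instead differentiate the equilibrium conditions, as in classical sensitivity analysis \citep{tf88}, and reduce the result to one quadratic inequality.

\section{Preliminaries}

Let $G=(V,E)$ be a directed graph. Each latency function $\ell_e$ is a polynomial of degree at most $p\ge1$ with nonnegative coefficients. Commodity $i\in[k]$ has demand $d_i>0$ and a finite nonempty set $\mathcal P_i$ of paths. Every commodity belongs to one of $n\ge2$ dispatchers, and a dispatcher may own any number of commodities. Our bounds hold for arbitrary path sets. In our examples, all paths between an origin and its destination are available.

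We write $I(\lambda)$ for the instance $(G,(\lambda d_i),\ell)$ with the same dispatchers. For a feasible path flow $f$, let $f_e^j$ be the flow of dispatcher $j$ on edge $e$, and let $f_e=\sum_jf_e^j$. The total cost is $C(f)=\sum_ef_e\ell_e(f_e)$. Its minimum in $I(\lambda)$ is $\Copt(\lambda)$, which we assume to be positive.

\begin{definition}
A feasible flow is an \emph{equilibrium} if no dispatcher $j$ can reduce $\sum_ef_e^j\ell_e(f_e)$ by rerouting its own commodities. The PoA $\rho(\lambda)$ is the largest total cost of an equilibrium of $I(\lambda)$, divided by $\Copt(\lambda)$.
\end{definition}

Each dispatcher's cost is convex in its own flow, so equilibria exist \citep{r65}. The \emph{marginal latency} of edge $e$ for dispatcher $j$ is
\[
c_e^j(f)=\ell_e(f_e)+f_e^j\,\ell_e'(f_e),
\]
and we write $c_e(f)=(c_e^j(f))_j\in\mathbb R^n$. A flow is an equilibrium exactly when each commodity uses only paths of least marginal latency for its dispatcher. In particular, limits of equilibria are equilibria, and every equilibrium $f$ satisfies
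\begin{equation}\label{eq:vi}
\sum_{e}\sum_jc_e^j(f)\,(g_e^j-f_e^j)\ge0\qquad\text{for all feasible }g .
\end{equation}

We use two known results.

\begin{theorem}[\citealp{tk20}, Theorem 4]\label{thm:opt}
For $\lambda>0$ and $\epsilon\ge0$,
\[
(1+\epsilon)\,\Copt(\lambda)\le\Copt((1+\epsilon)\lambda)\le(1+\epsilon)^{p+1}\Copt(\lambda).
\]
\end{theorem}

\begin{lemma}[Semialgebraic selection; \citealp{vdd98}, Chapters 6 and 7]\label{lem:select}
Let $J$ be an interval, and let $S\subseteq J\times\mathbb R^N$ be a semialgebraic set whose fiber over every point of $J$ is nonempty. Then $S$ contains the graph of a semialgebraic map $J\to\mathbb R^N$. After finitely many points are removed from $J$, this map is $C^1$, and each of its coordinates has constant sign (positive, zero or negative) on each remaining interval.
\end{lemma}

By subdividing edges, we may assume in Sections 2 and 3 that every latency is a monomial $\ell_e(x)=b_ex^{m_e}$. Let $E_+$ be the set of edges with nonconstant latency. The other edges have $m_e=0$, and we denote their contribution to $C(f)$ by $K(f)$.

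Suppose that $e\in E_+$ and $f_e>0$, and let $\sigma_j=f_e^j/f_e$ be the share of dispatcher $j$. If the dispatchers' flows on $e$ change at rates $u_1,\dots,u_n$ with sum $U$, then $c_e^j$ changes at rate
\begin{equation}\label{eq:jac}
\ell_e'(f_e)\,\big[\,U+u_j+(m_e-1)\sigma_jU\,\big].
\end{equation}
The next lemma treats the associated quadratic form. We write $\delta_j$ for the $j$th unit vector and $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}\label{lem:alg}
Let $1\le m\le p$, let $z\in\mathbb R^n$, and let $\sigma\in\mathbb R^n$ be a probability vector. Put
\[
Z=\sum_jz_j,\qquad w=\sum_j\sigma_jz_j,\qquad Y=1+Z-w,\qquad
B_m(z,\sigma)=Z^2+\|z\|^2+(m-1)wZ .
\]
\begin{enumerate}
\item[(a)] We have
\[
(n-1)\big(B_m(z,\sigma)+Z+mw\big)\ \ge\ \psi(Y):=\frac\Delta4Y^2-(n+1)Y+1 .
\]
\item[(b)] If $\Delta\ge0$, then $B_m(z,\sigma)\ge0$, and $\sum_j|z_j|B_m(z,\delta_j)>0$ for $z\ne0$.
\end{enumerate}
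\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|z\|^2\ge z_j^2+(Z-z_j)^2/(n-1)$ for every $j$, with equality only if the other coordinates are all equal. The right-hand side is a convex function of $z_j$ for fixed $Z$. Averaging with the weights $\sigma_j$ therefore gives
\begin{equation}\label{eq:cs}
\|z\|^2\ge w^2+\frac{(Z-w)^2}{n-1}.
\end{equation}

For (a), we combine \eqref{eq:cs} with the identity
\[
Z^2+w^2+(m-1)wZ+Z+mw=\frac{m+1}4(Z+w+1)^2+\frac{3-m}4Y^2-Y .
\]
Dropping the first square and using $m\le p$, we obtain
\[
B_m(z,\sigma)+Z+mw\ge\frac{3-p}4Y^2-Y+\frac{(Y-1)^2}{n-1}=\frac{\psi(Y)}{n-1}.
\]

For (b), \eqref{eq:cs} gives
\[
B_m(z,\sigma)\ge\frac{m+1}4(Z+w)^2+\frac{4-(n-1)(m-3)}{4(n-1)}(Z-w)^2\ge0 .
\]
Let $z\ne0$. If no $B_m(z,\delta_j)$ vanishes, we are done. If $B_m(z,\delta_j)=0$, then $z_j=-Z$ and equality holds in the Cauchy--Schwarz inequality. Hence $z_i=2Z/(n-1)$ for all $i\ne j$, and $Z\ne0$. Any $i\ne j$ then has $z_i\notin\{0,-Z\}$, so $|z_i|B_m(z,\delta_i)>0$.
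\end{proof}

\begin{lemma}\label{lem:mono}
Let $\Delta\ge0$. There is $\gamma>0$, depending only on $n$ and $p$, with the following property. If $f$ and $g$ are flows, $e\in E_+$, and $u_e=(g_e^j-f_e^j)_j$ is nonzero, then
\[
\big(c_e(g)-c_e(f)\big)\cdot u_e\ge\gamma\,b_e(f_e+g_e)^{m_e-2}\|u_e\|^3 .
\]
\end{lemma}

\begin{proof}
Write $m=m_e$, $u=u_e$, $x_j(s)=(1-s)f_e^j+sg_e^j$ and $x(s)=\sum_jx_j(s)$. By \eqref{eq:jac}, and since $B_m$ is affine in $\sigma$, the left-hand side equals
\[
\int_0^1mb_e\,x(s)^{m-2}\sum_jx_j(s)\,B_m(u,\delta_j)\,\mathrm ds .
\]
The integrand is nonnegative. For $s\in[\frac14,\frac34]$, we have $x_j(s)\ge|u_j|/4$, and $x(s)/(f_e+g_e)\in[\frac14,\frac34]$. By Lemma \ref{lem:alg}(b), homogeneity and compactness, $\sum_j|u_j|B_m(u,\delta_j)$ is at least a positive constant times $\|u\|^3$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:cont}
If $\Delta\ge0$, all equilibria of $I(\lambda)$ have the same total cost, and this cost is continuous in $\lambda$.
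\end{lemma}

\begin{proof}
Let $f$ and $g$ be equilibria of $I(\lambda)$. Adding their inequalities \eqref{eq:vi} gives $\sum_{e\in E_+}(c_e(g)-c_e(f))\cdot u_e\le0$. By Lemma \ref{lem:mono}, $u_e=0$ on $E_+$. The two inequalities then read $K(g)\ge K(f)$ and $K(f)\ge K(g)$, so $C(f)=C(g)$. Continuity follows because flows are bounded on bounded ranges of $\lambda$ and limits of equilibria are equilibria.
\end{proof}

\section{Changes of the Total Cost and the Price of Anarchy}

We begin with the total cost. Dividing it by the total demand gives the statements on average latency made in the introduction.

\begin{theorem}\label{thm:main}
Let $\epsilon\ge0$, and let $f$ and $f'$ be equilibria of $I(1)$ and $I(1+\epsilon)$. If $\Delta\ge0$, then $C(f')\ge(1+\epsilon)C(f)$. If $\Delta>0$, then also
\[
C(f')\le(1+\epsilon)^{1+\theta}\,C(f).
\]
\end{theorem}

\begin{proof}
The pairs consisting of a scale $\lambda\in[1,1+\epsilon]$ and an equilibrium of $I(\lambda)$ form a semialgebraic set. Lemma \ref{lem:select} provides equilibria $f(\lambda)$ and finitely many open intervals that cover all but finitely many scales. On each interval, $f(\lambda)$ is $C^1$ and the set of used paths is fixed. We work on one such interval, and a dot denotes differentiation in $\lambda$.

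Put $v=\lambda\dot f-f$. This vector is supported on used paths, and its entries sum to zero over each commodity. The used paths of a commodity have a common marginal latency throughout the interval, so their marginal latencies also have a common derivative. Hence
\begin{equation}\label{eq:orth}
\sum_e\sum_jv_e^j\,c_e^j=0,\qquad\sum_e\sum_jv_e^j\,\lambda\dot c_e^j=0,
\end{equation}
where $v_e^j$ and $v_e$ are formed from $v$ as $f_e^j$ and $f_e$ are formed from $f$. Unused edges contribute nothing.

For each used edge $e\in E_+$, let $\sigma_e=(f_e^j/f_e)_j$ and $z_e=(v_e^j/f_e)_j$. Define $Z_e$, $w_e$ and $Y_e$ from them as in Lemma \ref{lem:alg}, and put
\[
\pi_e=f_e^2\ell_e'(f_e)=m_ef_e\ell_e(f_e).
\]
Sums involving $\pi_e$ run over these edges. Note that $\sum\pi_e\le pC$.

The first identity in \eqref{eq:orth} says that $\sum_ev_e\ell_e(f_e)=-\sum\pi_ew_e$. Therefore
\begin{align}
\lambda\dot C
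&=\sum_e\big(\ell_e(f_e)+f_e\ell_e'(f_e)\big)(f_e+v_e)\notag\\
&=C-\sum\pi_ew_e+\sum\pi_e(1+Z_e)=C+\sum\pi_eY_e .\label{eq:deriv}
\end{align}
Next, apply \eqref{eq:jac} with the rates $(\lambda\dot f_e^j)_j=f_e(\sigma_e+z_e)$. The second identity in \eqref{eq:orth} becomes
\[
0=\sum\pi_e\Big[Z_e(1+Z_e)+w_e+\|z_e\|^2+(m_e-1)w_e(1+Z_e)\Big].
\]
The bracket equals $B_{m_e}(z_e,\sigma_e)+Z_e+m_ew_e$, so Lemma \ref{lem:alg}(a) gives $\sum\pi_e\psi(Y_e)\le0$.

If no edge of $E_+$ is used, then $\lambda\dot C=C$. Otherwise, let $\bar Y$ be the mean of the $Y_e$ with weights $\pi_e$. Since $\Delta\ge0$, the function $\psi$ is convex, and Jensen's inequality yields
\[
\frac\Delta4\bar Y^2-(n+1)\bar Y+1\le0 .
\]
This forces $\bar Y>0$. If $\Delta>0$, then $\bar Y$ is also at most the larger root of $\psi$. As $(n+1)^2-\Delta=(n-1)(n+p)$, that root is
\[
\frac2{n+1-\sqrt{(n+1)^2-\Delta}}=\frac\theta p .
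\]
By \eqref{eq:deriv}, we conclude that $\lambda\dot C\ge C$, and that $\lambda\dot C\le(1+\theta)C$ when $\Delta>0$. We integrate over each interval and join the intervals using Lemma \ref{lem:cont}.
\end{proof}

The case $\Delta=0$ occurs for $(n,p)=(2,7)$, $(3,5)$ and $(5,4)$. A weaker upper bound is available there, and it is still independent of the network.

\begin{theorem}\label{thm:critical}
Let $\Delta=0$. There are constants $A,\epsilon_0>0$, depending only on $n$ and $p$, such that
\[
C(f')\le(1+A\sqrt\epsilon)\,C(f)
\]
whenever $0\le\epsilon\le\epsilon_0$ and $f$ and $f'$ are equilibria of $I(1)$ and $I(1+\epsilon)$.
\end{theorem}

\begin{proof}
The constant $A$ may change from line to line. Let $\epsilon\le1$, $\lambda=1+\epsilon$, $g=f'/\lambda$ and $u_e=(g_e^j-f_e^j)_j$. Since $c_e(f')=\lambda^{m_e}c_e(g)$, the inequalities \eqref{eq:vi} for the two instances give
\begin{equation}\label{eq:two}
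\sum_ec_e(f)\cdot u_e\ge0,\qquad\sum_e\lambda^{m_e}c_e(g)\cdot u_e\le0 .
\end{equation}
For each $e\in E_+$ with $f_e+g_e>0$, put
\[
W_e=b_e(f_e+g_e)^{m_e+1},\qquad\eta_e=\frac{\|u_e\|}{f_e+g_e}.
\]
Then $|c_e(g)\cdot u_e|\le AW_e\eta_e$. Subtracting the inequalities in \eqref{eq:two} cancels the constant edges, and Lemma \ref{lem:mono} gives
\[
\gamma\sum W_e\eta_e^3\le-\sum_{e\in E_+}(\lambda^{m_e}-1)\,c_e(g)\cdot u_e\le A\epsilon\sum W_e\eta_e .
\]
By Jensen's inequality, the $W$-weighted mean of the $\eta_e$ is at most $A\sqrt\epsilon$. Hence
\[
\sum W_e\eta_e\le A\sqrt\epsilon\sum W_e\le A\sqrt\epsilon\,\big(C(f)+C(g)\big).
\]
The second inequality in \eqref{eq:two} shows that $K(g)-K(f)\le A\sum W_e\eta_e$. Also, $b_e|g_e^{m_e+1}-f_e^{m_e+1}|\le AW_e\eta_e$ on $E_+$. Thus
\[
C(g)-C(f)\le A\sqrt\epsilon\,\big(C(f)+C(g)\big).
\]
For small $\epsilon$, this gives $C(g)\le(1+A\sqrt\epsilon)C(f)$. Finally, $C(f')\le\lambda^{p+1}C(g)$.
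\end{proof}

Bounds on the PoA follow as in \citet{tk20}. Write $\rho=\rho(1)$ and $\rho'=\rho(1+\epsilon)$.

\begin{theorem}\label{thm:poa}
If $\Delta\ge0$, then $\rho'/\rho\ge(1+\epsilon)^{-p}$. If $\Delta>0$, then $\rho'/\rho\le(1+\epsilon)^\theta$. If $\Delta=0$ and $\epsilon\le\epsilon_0$, then $\rho'/\rho\le1+A\sqrt\epsilon$.
\end{theorem}

\begin{proof}
Divide the bounds of Theorems \ref{thm:main} and \ref{thm:critical} by those of Theorem \ref{thm:opt}.
\end{proof}

\section{Examples and Insights}

Constant latencies attain the lower bound in Theorem \ref{thm:main}. For the upper bound, we start with a small case.

Two dispatchers each have demand $\lambda\ge1$ and a home road with latency $x^2$. Either one may use the other's road instead, through an access edge with constant latency $2$. If each diverts a fraction $y$ of its demand, both roads carry $\lambda$. The marginal latencies are equal when
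\[
\lambda^2+2\lambda^2(1-y)=\lambda^2+2\lambda^2y+2,
\]
that is, when $y=(1-\lambda^{-2})/2$. The total cost is then $2(\lambda^3+\lambda-\lambda^{-1})$, which exceeds $2\lambda^3$ for every $\lambda>1$. Its logarithmic derivative at $\lambda=1$ is $5$, which is $1+\theta$ for $n=p=2$.

For general $n$ and $p$, a diverted vehicle must cross a carefully chosen number of congested edges. Fix positive integers $q$ and $r$ such that $\alpha=r/q<p+1$, and put $h=q(p+1-\alpha)$. We build an acyclic network as follows. All latencies not specified are zero.
\begin{itemize}
\item Dispatcher $j$ has one commodity, from $s_j$ to $t_j$, with demand $r$.
\item Dispatcher $j$ has a \emph{block} of cells with $r$ rows and $q$ columns. Each cell is an edge with latency $x^p$. The head of a cell is joined to the tails of its right and lower neighbors.
\item A \emph{home gate} $(s_j,s_j^{\mathrm h})$ leaves $s_j$. The node $s_j^{\mathrm h}$ is joined to the tails of the cells in the first column of block $j$. The heads of the cells in the last column of block $j$ are joined to $t_j$.
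\item An \emph{away gate} $(s_j,s_j^{\mathrm a})$, with constant latency $h$, also leaves $s_j$. For every $i\ne j$, the node $s_j^{\mathrm a}$ is joined to the tails of the cells in the first row of block $i$. The heads of the cells in the last row of block $i$ are joined to $t_j$.
\end{itemize}
Every path from $s_j$ to $t_j$ visits exactly one block. A \emph{home path} visits block $j$ and uses at least $q$ cells, with equality for the rows. An \emph{away path} visits another block and uses at least $r$ cells, with equality for the columns.

For $0\le y<1$, let $f(\lambda,y)$ be the following feasible flow of $I(\lambda)$. Each dispatcher sends $(1-y)\lambda$ along each row of its own block, and $\alpha y\lambda/(n-1)$ along each column of every other block. Every cell then carries $x=\lambda(1+(\alpha-1)y)$. For a given dispatcher, all cells in a block have the same marginal latency, so only rows and columns need to be compared. Leaving out the gates, the marginal latency of a row exceeds that of a column by
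\begin{equation}\label{eq:diff}
q\big[x^p+px^{p-1}(1-y)\lambda\big]-r\Big[x^p+px^{p-1}\frac{\alpha y\lambda}{n-1}\Big]=h\,\lambda^p\varphi(y),
\end{equation}
where
\[
\varphi(y)=\big(1+(\alpha-1)y\big)^{p-1}\left(1-\frac{(\alpha-1)^2+p+p\alpha^2/(n-1)}{p+1-\alpha}\,y\right).
\]
Hence $f(\lambda,y)$ is an equilibrium whenever $\lambda^p\varphi(y)=1$. We have $\varphi(0)=1$ and
\begin{equation}\label{eq:N}
\varphi'(0)=-\frac{p\,N(\alpha)}{p+1-\alpha},\qquad
N(\alpha)=p+1+\frac{\alpha^2}{n-1}-\alpha(p+1-\alpha).
\end{equation}
In particular, $N(2)=\Delta/(n-1)$.

\begin{theorem}\label{thm:sharp}
The following hold even when each dispatcher owns one commodity, the network is acyclic, and every latency is either constant or $x^p$.
\begin{enumerate}
\item[(a)] Let $\Delta>0$ and $\theta_0<\theta$. There is an instance such that, for all sufficiently small $\epsilon>0$, the equilibria $f$ of $I(1)$ and $f'$ of $I(1+\epsilon)$ satisfy
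\[
C(f')>(1+\epsilon)^{1+\theta_0}C(f)\qquad\text{and}\qquad\rho'>(1+\epsilon)^{\theta_0-p}\rho .
\]
\item[(b)] Let $\Delta=0$. There is an instance in which both $C(f')/C(f)$ and $\rho'/\rho$ equal
\[
1+2p\sqrt{\frac{2\epsilon}{p-1}}+O(\epsilon)\qquad\text{as }\epsilon\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the network above. At $f(\lambda,0)$, the derivative of $C$ with respect to the flow on a row is $q(p+1)\lambda^p$. For a column, including the gate, it is $r(p+1)\lambda^p+h$. At $\lambda=1$, the second value exceeds the first by $rp>0$. Since $C$ is convex, $f(\lambda,0)$ is optimal for all $\lambda$ near $1$, and $\Copt(\lambda)=nqr\lambda^{p+1}$.

If $\lambda^p\varphi(y)=1$, the equilibrium $f(\lambda,y)$ has cost
\[
nqr\big[x^{p+1}+(p+1-\alpha)y\lambda\big]=nqr\lambda^{p+1}R(y),
\]
where
\[
R(y)=\big(1+(\alpha-1)y\big)^{p+1}+(p+1-\alpha)\,y\,\varphi(y)=1+p\alpha y+O(y^2).
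\]
Suppose that $1+\epsilon=\varphi(y)^{-1/p}$ for a small $y>0$. By Lemma \ref{lem:cont}, we may take $f=f(1,0)$ and $f'=f(1+\epsilon,y)$. Then
\begin{equation}\label{eq:ratios}
\frac{C(f')}{C(f)}=(1+\epsilon)^{p+1}R(y),\qquad\frac{\rho'}{\rho}=R(y).
\end{equation}

(a) If $N(\alpha)>0$, then \eqref{eq:N} gives $\epsilon=\frac{N(\alpha)}{p+1-\alpha}\,y+O(y^2)$. Every small $\epsilon>0$ arises in this way, and
\begin{equation}\label{eq:limit}
\lim_{\epsilon\downarrow0}\frac{\log R(y)}{\log(1+\epsilon)}=\frac{p\,\alpha(p+1-\alpha)}{N(\alpha)} .
\end{equation}
Let $\alpha^*=\sqrt{(n-1)(n+p)}-(n-1)$. Since $\Delta>0$, we have $0<\alpha^*<2\le p+1$ and $\theta=2p/(2-\alpha^*)$. Moreover, $(\alpha^*)^2/(n-1)=p+1-2\alpha^*$, so
\[
N(\alpha^*)=(2-\alpha^*)(p+1-\alpha^*)>0 .
\]
At $\alpha^*$, the right-hand side of \eqref{eq:limit} is therefore $p\alpha^*/(2-\alpha^*)=\theta-p$. Choosing a rational $\alpha$ close enough to $\alpha^*$ and using \eqref{eq:ratios} proves (a).

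(b) Take $q=1$ and $r=2$. Since $4/(n-1)=p-3$, we have
\[
\varphi(y)=(1+y)^{p-1}\big(1-(p-1)y\big)=1-\frac{p(p-1)}2y^2+O(y^3).
\]
Thus $\epsilon=\frac{p-1}2y^2+O(y^3)$, while $R(y)=1+2py+O(y^2)$. Substituting in \eqref{eq:ratios} proves (b).
\end{proof}

When $\Delta>0$, the best exponent in the upper bound on $\rho'/\rho$ thus lies in $[\theta-p,\theta]$. In particular, the Wardrop bound $(1+\epsilon)^p$ on this ratio fails whenever $(n-1)(p-1)>1$, since then $\alpha^*>1$ and $\theta>2p$.

The network also shows where the large exponents come from. Growth pushes a dispatcher out of its home block and into the other blocks. There it has a small share, so it ignores most of the congestion it causes. The owners of those blocks bear that congestion and divert more of their own traffic in turn. The feedback grows stronger with $n$, because the visitors' flow is split into smaller shares. It does not vanish in the limit, since every cell remains dominated by one dispatcher.

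\section{Discussion on the Failure of the Bounds}

If $\Delta<0$, the feedback is strong enough to sustain itself. We show that the worst equilibrium can then appear or disappear abruptly.

\begin{theorem}\label{thm:jump}
Let $\Delta<0$.
\begin{enumerate}
\item[(a)] There are an instance with one commodity per dispatcher and a scale $\lambda_0>0$ such that $\rho(\lambda_0)>1$ and $\rho(\lambda)=1$ for all $\lambda<\lambda_0$.
\item[(b)] There are an instance with two commodities per dispatcher and a scale $\lambda_0>0$ such that $\rho(\lambda_0)>1$ and $\rho(\lambda)=1$ for all $\lambda>\lambda_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the network of Section 4 with $q=1$ and $r=2$. Then $h=p-1$, and $\varphi'(0)>0$ by \eqref{eq:N}. Call a flow \emph{crossing} if it uses an away path, and let $\Lambda$ be the set of scales at which a crossing equilibrium exists. We make three observations, which also apply to the modified network in (b).

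First, a non-crossing equilibrium equals $f(\lambda,0)$. Indeed, each dispatcher is then alone in its block, and its unique cheapest routing over home paths splits the demand equally between the two rows.

Second, suppose that $\lambda_0>0$ is in the closure of $\Lambda$. Suppose also that, at $f(\lambda_0,0)$, every away path has strictly larger marginal latency than the rows. Then $\lambda_0\in\Lambda$. To see this, take crossing equilibria at scales tending to $\lambda_0$ and pass to a convergent subsequence. If the limit were non-crossing, it would be $f(\lambda_0,0)$. The strict inequalities would then hold near the limit, and nearby equilibria could not be crossing.

Third, suppose that, at $f(\lambda,0)$, the derivative of $C$ along every away path is strictly larger than along the rows. By convexity, $f(\lambda,0)$ is then optimal and every crossing flow costs strictly more. At such a scale, $\rho(\lambda)>1$ if and only if $\lambda\in\Lambda$.

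(a) For small $y>0$, the scale $\varphi(y)^{-1/p}$ is less than $1$ and belongs to $\Lambda$. In any feasible flow, a row has marginal latency at most $(p+1)(2n\lambda)^p$. This is less than $h$ for small $\lambda$, so $\lambda_0=\inf\Lambda$ lies in $(0,1)$. At $f(\lambda_0,0)$, a column with its gate exceeds a row in marginal latency by $h(1-\lambda_0^p)>0$. Hence $\lambda_0\in\Lambda$. The third observation applies at every scale, since $2(p+1)\lambda^p+h>(p+1)\lambda^p$. This proves (a).

(b) Let $\kappa=(2n)^p+1$ and $h_0=(p+1)\kappa-h>0$, and let $L$ be large. Give each home gate the constant latency $h_0$, and replace the latency of each away gate by $\kappa(x/L)^p$. Give dispatcher $j$ a second commodity, from $s_j$ to $s_j^{\mathrm a}$, with demand $L$. Its only path is the away gate, and we include its flow in $f(\lambda,y)$.

By \eqref{eq:diff}, the flow $f(\lambda,y)$ is now an equilibrium if
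\[
\lambda^p\Big[(p+1)\kappa\,(1+2y/L)^p-h\varphi(y)\Big]=h_0 .
\]
The bracket equals $h_0$ at $y=0$. Its derivative there is $2p(p+1)\kappa/L-h\varphi'(0)$, which is negative for large $L$. Thus $\Lambda$ contains a scale larger than $1$.

In any feasible flow, an away path has marginal latency at least $(p+1)\kappa\lambda^p$, and a row with its gate has at most $h_0+(p+1)(2n\lambda)^p$. The first quantity is larger for large $\lambda$, so $\lambda_0=\sup\Lambda$ lies in $(1,\infty)$. At $f(\lambda_0,0)$, a column exceeds a row in marginal latency by $h_0(\lambda_0^p-1)>0$, gates included. Hence $\lambda_0\in\Lambda$. The third observation applies for all $\lambda\ge1$, since $(p+1)(\kappa+2)\lambda^p>h_0+(p+1)\lambda^p$. This proves (b).
\end{proof}

The optimal cost is continuous by Theorem \ref{thm:opt}, so the cost of the worst equilibrium jumps together with the PoA. In (b), after a sufficiently small increase of all demands, every equilibrium has a lower total cost than the worst equilibrium had before. For $\Delta<0$, neither the worst equilibrium cost nor the PoA therefore admits an upper or a lower sensitivity bound that tends to $1$ as $\epsilon\to0$. For quartic latencies, this happens from six dispatchers on.

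Some questions remain open. The exponent $\theta$ is exact for the total cost, but our examples approach it only as $\epsilon\to0$, and we have not determined the best bound for each fixed $\epsilon$. For the PoA, we have located the upper exponent only up to an additive $p$, and we do not claim that the lower exponent $-p$ is sharp. Finally, we have not determined the exponent when the dispatchers share the network with uncoordinated traffic.

\end{document}
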